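\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\Ind}{\mathbf{1}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\calC}{\mathcal{C}}

\title{Mirror Jack: A Short Proof of Adaptive Risk Control\\ for Human--AI Decision Making}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An AI system that chooses which cases to send to a human, and then learns from the answers, must calibrate on labels that it selected itself.
\citet{zhang2026} show that their calibration rule, Confident Jack, still controls risk at every time step, for any model and any history-dependent acquisition policy.
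Their proof builds an array of auxiliary models, conditions on a partly masked history, bounds the weight of a set of strange folds, and computes the conditional law of the test fold.
We prove the same theorem from one observation: undoing a replay of the history reverses the score comparison attached to that replay.
Squaring one finite sum and taking an expectation then gives the bound.
The proof needs no auxiliary array, no masked history and no conditional law of the test fold, and it invokes no earlier result.
\end{abstract}

\section{Introduction}

Human review makes automated decisions safer, and each review supplies a label from which the model can learn.
Labels are expensive, so it is attractive to use the same ones to decide when the model can be trusted.
The difficulty is that they were selected by earlier versions of the model, which were in turn trained on earlier selected labels.

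The CARE pipeline of \citet{zhang2026} meets this difficulty with a weighted cross-conformal rule called Confident Jack.
Its weights come from replaying the acquisition policy on rearranged histories.
Their main theorem says that the resulting prediction set misses the true label with probability at most $\epsilon$ at every time step.
Most of their proof serves to interpret the weights as conditional probabilities, under a conditioning that freezes all the scores.
This raises a question: \emph{can the guarantee be read directly from the formula for the weights?}

It can, if we compare replays with one another instead of comparing folds.
The selected labels are not exchangeable, but the full stream, hidden labels included, is i.i.d.
Selection only multiplies its law by the likelihood that already appears in the weights.
It is therefore enough to prove a deterministic inequality for the replays of a single stream.
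Section~\ref{sec:rule} states the rule and the theorem, Section~\ref{sec:idea} explains the argument, and Section~\ref{sec:gate} passes to the final decision.

We contribute the following.
\begin{itemize}
\item We give a half-page proof of Theorem~1 of \citet{zhang2026} (Appendix~\ref{apx:proof}). It keeps the constant and covers every fold size, replay group, acquisition policy and online update allowed there.
\item We recover their guarantee for the human--AI ensemble (Appendix~\ref{apx:gate}) and check that their recursive online weights are the weights to which the proof applies (Appendix~\ref{apx:online}).
\end{itemize}

\subsection{Related work}

\textbf{Cross-conformal calibration.}
The rule, the theorem and its corollary are due to \citet{zhang2026}, whose Appendix~D is the only earlier proof of the theorem that we know.
It follows the analysis of jackknife+ and cross-conformal prediction \citep{vovk2015} by \citet{barber2021}.
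That analysis rests on the observation of \citet{landau1953} that the players in any subset of a tournament must absorb the losses from their games against each other.
\citet{prinster2022} and \citet{barber2023} use weighted forms of this count.
\citet{angelopoulos2024} give a textbook treatment, and \citet{bhattacharyya2026} and \citet{gasparin2026} extend the method for exchangeable data.
Our inequality~\eqref{eq:square} is this classical count, written out for replays, and we do not claim it as a new combinatorial fact.
What we remove is the reduction that previously surrounded it.

\textbf{Calibration beyond exchangeability.}
Weighted conformal methods are usually justified by revealing part of the data and computing the conditional law of the test point \citep{tibshirani2019,prinster2024,barber2025}.
\citet{zhang2026} also take this route. Our proof does not use it.

\textbf{Permutation tests.}
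Summing a test over a group and then taking expectations goes back to \citet{hoeffding1952}.
\citet{harrison2012} similarly combines a deterministic inequality with a change of measure to validate importance-weighted $p$-values.
Our last step borrows this pattern.
\citet{guan2024} compares pairs of permutations to obtain factor-two guarantees for tests in linear models, and \citet{li2026} develop a version for permutation groups.
Our reversal identity plays the role of Guan's transferability condition.

\subsection{Problem setup}\label{sec:setup}

The samples $Z_i=(X_i,Y_i)$ are i.i.d.
Fix a time $t$, write $Z=(Z_1,\dots,Z_t)$, and call the indices $1,\dots,t$ \emph{slots}.
When $X_i$ arrives, the system draws a decision $A_i$ from a finite set with probabilities $\ell(\,\cdot\mid X_i,H_{i-1})$, using fresh randomness independent of the stream.
The history $H_{i-1}$ consists of the earlier inputs, decisions and revealed labels.
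The label $Y_i$ is revealed when $A_i\ne0$.
In the basic case $A_i$ is binary; further values can record the reason for a query.
The policy $\ell$ is arbitrary and may be deterministic. All maps are measurable.

We call $A=(A_1,\dots,A_{t-1})$ the \emph{log}. For a fixed log $a$, the chain rule gives
\begin{equation}\label{eq:lik}
P(A=a\mid Z=z)=\Lambda(z):=\prod_{i=1}^{t-1}\ell\bigl(a_i\mid x_i,H_{i-1}(z,a)\bigr),
\end{equation}
where $H_{i-1}(z,a)$ is the history produced by the stream $z$ and the decisions $a$.
Evaluating $\Lambda$ on a rearranged stream is called a \emph{replay}.

\section{Logged Replay: The calibration rule and its guarantee}\label{sec:rule}

We restate Confident Jack \citep[Section~4 and Appendix~D]{zhang2026} in terms of slots.
Every object below may depend on the log $a$, which we omit from the notation.

\textbf{Initialization: folds and permutations.}
The log determines the last offline checkpoint $t_0\le t$, the set $Q$ of slots queried before $t_0$, and the set $O\subseteq\{t_0,\dots,t-1\}$ of queried slots used for online updates.
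Put $J=Q\cup\{t\}$.
Without looking at sample values, the rule chooses folds $F_1,\dots,F_K\subseteq Q$ and designated slots $i_k\in F_k$.
It also chooses a test fold $F=F_{K+1}\subseteq J$, which consists of the designated slot $i_{K+1}=t$ and any padding from $Q$.

The replay group $G$ is a group of permutations of the slots.
Its elements fix every slot outside $J$ and permute the folds together with their designated slots.
In particular, for each $\sigma\in G$,
\begin{equation}\label{eq:fold}
\text{exactly one $k\in\{1,\dots,K+1\}$ has $\sigma(i_k)=t$, and for this $k$ we have $F_k=\sigma^{-1}F$.}
\end{equation}
The group need not be transitive on the folds.
Folds may overlap, as long as $G$ acts on the slots so that replays are defined.
The action on streams is $(\sigma z)_{\sigma(i)}=z_i$.

\textbf{Offline and online: particles.}
Let $\mathsf M$ be any offline learner that takes a multiset of samples, and let $\mathsf M_{\mathrm{on}}$ be any online learner, which may depend on the order of its inputs.
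The $k$th particle is
\begin{equation}\label{eq:particle}
\M^{(k)}(z)=\mathsf M_{\mathrm{on}}\Bigl(\mathsf M\bigl(\{z_i:i\in J\setminus(F\cup F_k)\}\bigr),\ (z_i)_{i\in O}\Bigr).
\end{equation}
A model $\M$ assigns a real score $s((x,y);\M)$ to each sample.
CARE uses $c(x)\Ind\{f(x)\ne y\}$, where $f$ and $c$ are the model's prediction and confidence. The theorem allows any score.

\textbf{Calibration: weights and prediction set.}
For $k=1,\dots,K+1$, the weights are
\begin{equation}\label{eq:weight}
w^{(k)}(z)=\frac1{N(z)}\sum_{\sigma\in G:\ \sigma(i_k)=t}\Lambda(\sigma z),
\qquad
N(z)=\sum_{\sigma\in G}\Lambda(\sigma z).
\end{equation}
Between checkpoints, CARE computes these same weights recursively (Appendix~\ref{apx:online}).
Given an input $x$ and a candidate label $y$, take $a=A$ and $z=(Z_1,\dots,Z_{t-1},(x,y))$.
Then $N(z)\ge\Lambda(z)>0$ almost surely, and neither \eqref{eq:particle} nor \eqref{eq:weight} reads a hidden label.
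The prediction set $\calC_{t,\epsilon}(x)$ contains $y$ if and only if
\begin{equation}\label{eq:set}
\sum_{k=1}^{K}w^{(k)}(z)\,\Ind\bigl\{s(z_{i_k};\M^{(k)}(z))<s(z_t;\M^{(k)}(z))\bigr\}<1-\epsilon/2 .
\end{equation}

\begin{theorem}[Adaptive risk control; \citealp{zhang2026}]\label{thm:main}
For every time $t$, offline or online, and every $\epsilon\in(0,1)$,
\[
P\bigl(Y_t\notin\calC_{t,\epsilon}(X_t)\bigr)\le\epsilon .
\]
The same bound holds conditionally on any log of positive probability.
\end{theorem}

The conditional statement is also implicit in the original proof. We prove both in Appendix~\ref{apx:proof}.

\section{Mirror Jack: Undoing a replay reverses its comparison}\label{sec:idea}

Each replay moves some sample into the test slot.
The rule compares that sample with the current test sample, using a model trained on the data that lie outside the test fold both before and after the replay.
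This description is symmetric in ``before'' and ``after''.
Hence, of any two arrangements of a stream, at least one fails to score strictly above the other.

Give each arrangement its likelihood as weight.
Let $N$ be the total weight, and let $S$ be the weight of the arrangements on which the rule misses the label.
By \eqref{eq:set}, such an arrangement scores strictly above all arrangements except for a set of weight at most $\epsilon N/2$.
Counting pairs of misses gives $S^2\le 2S\cdot\epsilon N/2$, so $S\le\epsilon N$.
The expectations of $S$ and $N$ are $|G|\,P(\text{miss},A=a)$ and $|G|\,P(A=a)$, which gives the theorem.

Table~\ref{tab:compare} sets this beside the original argument.
Quoting a known weighted tournament bound would shorten only its third step and would leave the other three in place.

\begin{table}[ht]
\centering\small
\caption{The four steps of \citet[Appendix~D]{zhang2026} and their counterparts here.}
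\label{tab:compare}
\begin{tabular}{@{}p{0.52\linewidth}p{0.43\linewidth}@{}}
\toprule
Original proof & This proof\\
\midrule
1. Build a $(K+1)\times(K+1)$ array of augmented models and scores.
& Not needed. We apply the rule itself to rearranged streams.\\[3pt]
2. Define a masked history, prove that the array is equivariant, and deduce that the conditioning fixes it.
& The sign identity \eqref{eq:reverse}.\\[3pt]
3. Bound separately the wins of strange folds inside and outside the strange set, and combine the bounds.
& The single line \eqref{eq:square}.\\[3pt]
4. Cancel density factors to identify the conditional law of the test fold with the weights.
& Not needed. We take the expectation of $S\le\epsilon N$.\\
\bottomrule
\end{tabular}
\end{table}

\begin{remark}
The only probabilistic inputs are \eqref{eq:lik} and the invariance of the law of $Z$ under $G$.
The proof therefore applies unchanged to exchangeable streams and general label spaces.
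Repeated samples, tied scores and replays of likelihood zero need no separate treatment.
\end{remark}

\section{Safe Gates: From coverage to the final decision}\label{sec:gate}

Now take binary labels and the score used by CARE.
At the input $X_t$, let $(f,c)$ be the prediction and confidence of the deployed model, and let $(f^{(k)},c^{(k)})$ be those of the $k$th particle.
Write $s_k=s(Z_{i_k};\M^{(k)})$ and $\mathcal W=\{k\le K:f^{(k)}=f\}$, and evaluate the weights at the candidate $(X_t,1-f)$.
The escalation threshold of \citet[Section~5]{zhang2026} is $\lambda=q+\gamma$, where
\[
q=\inf\Bigl\{r:\sum_{k\in\mathcal W}w^{(k)}\Ind\{s_k\le r\}\ge1-\epsilon/2\Bigr\},
\qquad
\gamma=\max\bigl(\{0\}\cup\{c-c^{(k)}:k\in\mathcal W\}\bigr),
\]
and $\inf\emptyset=\infty$.
The system outputs $\hat Y_t=f$ if $c>\lambda$ and it makes no active query. Otherwise the human supplies $\hat Y_t=Y_t$.

\begin{corollary}[Ensemble risk control; \citealp{zhang2026}]\label{cor:gate}
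For every $t$ and every $\epsilon\in(0,1)$, we have $P(\hat Y_t\ne Y_t)\le\epsilon$.
\end{corollary}

Appendix~\ref{apx:gate} gives the deduction, which condenses the original one.

\section{Conclusion}

Adaptive risk control for Confident Jack follows from the symmetry between a replay and its inverse, together with the classical count of pairs.
The acquisition policy enters only as a nonnegative weight, and the online learner sees only slots that no replay moves.
This is why both can be arbitrary.

\appendix

\section{Extended analysis of risk control}\label{apx:proof}

This appendix is the complete proof of Theorem~\ref{thm:main}. Fix a log $a$, and with it $\Lambda$, $J$, $O$, the folds and $G$.

\subsection*{Step 1. Reversal}

For a stream $z$ and $\sigma\in G$, take $k$ as in \eqref{eq:fold}, so that $z_{i_k}=(\sigma z)_t$. Define the score gap
\[
\Delta(z,\sigma)=s\bigl(z_t;\M^{(k)}(z)\bigr)-s\bigl((\sigma z)_t;\M^{(k)}(z)\bigr).
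\]
The particle here is trained offline on the slots $J\setminus(F\cup\sigma^{-1}F)$.
The permutation $\sigma$ fixes every slot of $O$ and carries these training slots onto $J\setminus(\sigma F\cup F)$, which are the training slots for $\sigma^{-1}$.
So $\Delta(\sigma z,\sigma^{-1})$ uses the same model, and it compares the same two samples in the opposite order:
\begin{equation}\label{eq:reverse}
\Delta(\sigma z,\sigma^{-1})=-\Delta(z,\sigma).
\end{equation}

\subsection*{Step 2. Squaring}

Since $\Delta(z,\sigma)=0$ when $\sigma$ fixes $t$, the sum in \eqref{eq:set} equals $N(z)^{-1}\sum_{\sigma\in G}\Lambda(\sigma z)\Ind\{\Delta(z,\sigma)>0\}$.
Thus, almost surely on $\{A=a\}$, the label $Y_t$ is missed exactly when $Z$ lies in
\[
R=\Bigl\{z:\ \sum_{\rho\in G}\Lambda(\rho z)\,\Ind\{\Delta(z,\rho)\le0\}\le\frac\epsilon2\,N(z)\Bigr\}.
\]
Fix any $z$, and put $h_\sigma=\Lambda(\sigma z)\Ind\{\sigma z\in R\}$ and $S(z)=\sum_{\sigma\in G}h_\sigma$.
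By \eqref{eq:reverse}, the numbers $\Delta(\sigma z,\tau\sigma^{-1})$ and $\Delta(\tau z,\sigma\tau^{-1})$ sum to zero, so at least one of them is nonpositive.
Using also $h_\tau\le\Lambda(\tau z)$, we get
\begin{equation}\label{eq:square}
S(z)^2=\sum_{\sigma,\tau\in G}h_\sigma h_\tau
\le2\sum_{\sigma\in G}h_\sigma\sum_{\tau\in G}\Lambda(\tau z)\,\Ind\{\Delta(\sigma z,\tau\sigma^{-1})\le0\}
\le\epsilon\,N(z)\,S(z).
\end{equation}
For the last inequality, note that $h_\sigma>0$ forces $\sigma z\in R$, that the inner sum is the one defining $R$ at $\sigma z$ (put $\rho=\tau\sigma^{-1}$), and that $N(\sigma z)=N(z)$.
Hence $S(z)\le\epsilon N(z)$.

\subsection*{Step 3. Averaging}

Each $\sigma Z$ has the same unconditional law as $Z$. By \eqref{eq:lik},
\[
|G|\,P(Z\in R,\ A=a)=\EE\,S(Z)\le\epsilon\,\EE\,N(Z)=\epsilon\,|G|\,P(A=a).
\]
Dividing by $|G|$ gives the bound for the log $a$, and summing over $a$ gives the marginal bound. \qed

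\section{Extended analysis of the gate}\label{apx:gate}

\begin{proof}[Proof of Corollary~\ref{cor:gate}]
An error requires $Y_t=1-f$ and $c>q+\gamma$.
In that case $q$ is finite, so the particles $k\in\mathcal W$ with $s_k\le q$ have total weight at least $1-\epsilon/2$.
Each of them gives $Z_t$ the score $c^{(k)}\ge c-\gamma>q\ge s_k$.
By \eqref{eq:set}, $Y_t\notin\calC_{t,\epsilon}(X_t)$, and Theorem~\ref{thm:main} applies.
\end{proof}

\section{Extended discussion of the online weights}\label{apx:online}

Appendix~\ref{apx:proof} does not use this appendix, which concerns how the weights \eqref{eq:weight} are computed.

\textbf{The recursive formula.}
Split the product \eqref{eq:lik} as $\Lambda=\Lambda_{\mathrm{off}}\Lambda_{\mathrm{on}}$, according to whether $i<t_0$ or $i\ge t_0$.
\citet{zhang2026} assume that the online policy sees the samples in $Q$ only as a multiset.
Let $z^{[k]}$ be $z$ with the entries in slots $i_k$ and $t$ exchanged.
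If $\sigma(i_k)=t$, then $\sigma z$ and $z^{[k]}$ have the same multiset in $Q$ and agree outside $Q$.
Therefore $\Lambda_{\mathrm{on}}(\sigma z)=\Lambda_{\mathrm{on}}(z^{[k]})$, and
\[
w^{(k)}(z)\ \propto\ \Bigl(\sum_{\sigma\in G:\ \sigma(i_k)=t}\Lambda_{\mathrm{off}}(\sigma z)\Bigr)\,\Lambda_{\mathrm{on}}(z^{[k]}),
\qquad k=1,\dots,K+1.
\]
This is the co-evolving weight defined in Step~4 of their Appendix~D, so Theorem~\ref{thm:main} covers it.

\textbf{The meaning of the online factor.}
Their main text informally attributes the online factor to the $k$th held-out model.
We have followed their formal definition, in which the candidate replaces the designated sample.
The distinction matters: if the held-out fold is simply deleted when this factor is computed, the bound can fail.

\begin{example}[Deleting instead of exchanging]
Let $Y_i=X_i$ be fair bits.
Query the first $K$ arrivals and use them as singleton folds, with $t_0=K+1$, $t=K+2$, and $G$ the group of all permutations of $J$.
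Let every model predict $0$ with confidence $1$, so that the score of a sample is its label.
At the single online step, let a model query exactly when its training set has size $K$ or contains an even number of zeros.
The deployed model always queries, and the weights \eqref{eq:weight} are uniform.

Now compute the $k$th online factor from the model trained without sample $k$.
Let $T$ be the number of zeros among $Y_1,\dots,Y_K$.
If $T$ is odd, this factor is $\Ind\{Y_k=0\}$, while the test slot keeps the factor $1$.
The designated past samples of score zero then carry weight $T/(T+1)$, so the label $1$ is excluded whenever $T+1\ge2/\epsilon$.
The probability of a miss is thus at least $\frac12P(T\text{ odd},\ T+1\ge2/\epsilon)$.
This tends to $1/4$ as $K\to\infty$, however small $\epsilon$ is.
\end{example}

\end{document}
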